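\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\regret}{\mathsf{Reg}}
\newcommand{\sreg}{\mathsf{SReg}}
\newcommand{\cacv}{\mathsf{CACV}}
\newcommand{\proj}{\mathsf{\Pi}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}

\begin{document}

\title{\bf A Short Proof for Distributed Online Optimization\\ with Long-Term Constraints}
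\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit online convex optimization with long-term constraints over a time-varying directed network. Yuan, Proutiere and Shi proved that their algorithm DOCO-LTC has regret $\calO(T^{\max\{c,1-c\}})$ and cumulative constraint violation $\calO(T^{1-c/2})$ for every $c\in(0,1)$. Their proof rests on a geometric mixing theorem for products of doubly stochastic matrices. We give a self-contained proof that uses no mixing estimate and forms no product of matrices. The network is handled by one telescoping inequality for the sum of pairwise distances between the decisions. The algorithm, its parameters and the assumptions are unchanged, and the network constant improves by a factor of at least $12N^2$, where $N$ is the number of units. The same argument covers strongly convex losses.
\end{abstract}

\section{Introduction}

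In Online Convex Optimization (OCO) \cite{Zinkevich}, a learner repeatedly picks a point and then pays a convex loss that it did not know in advance. Projected gradient descent has the optimal order of regret, but projecting onto a set given by many inequalities may be costly. With {\it long-term constraints} \cite{MJY}, the learner projects only onto a ball, and is judged both on its regret and on its accumulated infeasibility.

Yuan, Proutiere and Shi \cite{YPS} showed that a network of learners, each seeing only its own losses, can match the centralized trade-off of \cite{JHA,YL} between these two quantities. The optimization half of their proof is a standard computation. The hard half is to show that the learners nearly agree, with a constant polynomial in the size of the network, although the graph changes and a projection follows every averaging step. This paper derives that half from the triangle inequality.

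\subsection{Distributed Online Convex Optimization (DOCO) Framework}

The model is that of \cite{YPS}. The units form a set $\calV=\{1,\ldots,N\}$, and at time $t$ unit $j$ can send a vector to unit $i$ if $(j,i)$ belongs to an edge set $\calE_t$.

{\bf Optimization process.} At each time $t=1,\ldots,T$, unit $i$ plays $\bfx_i(t)\in\reals^d$, learns its own convex loss $\ell_{i,t}:\reals^d\to\reals$, and communicates once along $\calE_t$.

{\bf Decision constraints.} The feasible set $\calX=\{\bfx\in\reals^d\mid c_s(\bfx)\le0,\ s=1,\ldots,p\}$ is nonempty. Decisions may lie outside it.

{\bf Regrets and cumulative absolute constraint violation.} Let $\bfx^\star$ minimize $\sum_{t=1}^T\sum_{i=1}^N\ell_{i,t}$ over $\calX$. The decisions of unit $k$ are evaluated on the losses of all units:
$$
\regret(k,T)=\sum_{t=1}^T\sum_{i=1}^N\big[\ell_{i,t}(\bfx_k(t))-\ell_{i,t}(\bfx^\star)\big].
$$
The quantities to be bounded are
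$$
\sreg(T)=\max_{k\in\calV}\regret(k,T)\quad\hbox{and}\quad
\cacv(T)=\sum_{t=1}^T\sum_{i=1}^N\sum_{s=1}^p[c_s(\bfx_i(t))]_+ .
$$

\subsection{Main Results}

{\bf A proof without mixing.} We reprove the main theorem of \cite{YPS}, which is Theorem~\ref{thm:main} both there and here. The key step is the inequality
$$
M_{t+1}+L_t\le M_t+2N\cdot(\hbox{total length of the gradient steps at time $t$}).
$$
Here $M_t$ is the sum of the pairwise distances between the decisions, and $L_t$ is the weighted length of the links from the decisions at time $t$ to those at time $t+1$. Expanding $M_{t+1}$ by the triangle inequality gives a double sum over units. Its diagonal terms are not needed, since a point is at distance zero from itself, and they pay for $L_t$. Telescoping bounds the total length of all links. This bounds the disagreement, because the diameter of a connected graph is at most its total length.

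The argument needs no network average, transition matrices, projection errors or geometric series. The full proof is in Appendix~\ref{app:main}. It uses only convexity, the Cauchy--Schwarz inequality and the non-expansiveness of projections.

{\bf Smaller constants.} Suppose that the positive weights are at least $\zeta$ and that the network is connected over blocks of $B$ steps. The network constant of \cite{YPS} is at least $24N^4B/\zeta$, and ours is $2N^2B/\zeta$. The same gain holds for strongly convex losses (Theorem~\ref{thm:sc}). Two constants in the original statement need small corrections, which we explain after Theorem~\ref{thm:main}.

\subsection{Related Work}

Long-term constraints were introduced in \cite{MJY}, and the trade-off parameter $c$ in \cite{JHA}. The clipped constraints and the explicit dual update come from \cite{YL}. Our Lemma~\ref{lem:basic} is the gradient descent computation of \cite{Zinkevich}, as adapted in \cite{YL} and \cite[Lemma~1]{YPS}, and we claim no novelty for it. Yi et al.\ \cite{Yi} later obtained the same exponents for time-varying constraints, with a different primal-dual algorithm.

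The disagreement bound in \cite[Lemma~2]{YPS} unrolls the recursions for each decision and for the average, carries the projection errors along, and applies the mixing bound \cite[Corollary~1]{NOOT1}. That bound rests in turn on \cite[Lemmas~1--5]{NOOT2}, which combine a variance identity, a lower bound on weights across cuts, an analysis of the first time each cut of the sorted values is crossed, and a Poincar\'e-type inequality. Our Lemma~\ref{lem:dis} replaces this whole chain. The monograph \cite{Mono} presents the results of \cite{YPS} in its Chapter~5. It works mostly with a fixed graph, and its basic disagreement estimate (Section~2.3.3) also proceeds by unrolling and mixing.

The sum of pairwise distances is a known potential for scalar averaging. Braverman, Rao, Raz and Yehudayoff \cite{BRRY} used it to bound the total edge weight of a regular branching program, and Cheng and Wu \cite[Lemma~26]{CW} give a form of that inequality for doubly stochastic matrices. Dinitz, Fineman, Gilbert and Newport \cite{DFGN} used it for load balancing along matchings in dynamic networks, comparing its decrease with the largest load difference along a path; see also \cite[Lemmas~7 and~12]{GMPS}. The total length of the links of an averaging system is the case $s=1$ of Chazelle's total $s$-energy \cite{Chazelle}. These are the closest antecedents of Lemma~\ref{lem:dis} that we know. Our contribution is the diagonal argument, which handles vectors, projections and arbitrary perturbations at once, and its use in place of mixing in the regret analysis.

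{\bf Notation and Terminology.} The norm is Euclidean, $[\bfx]_s$ is the $s$th coordinate of $\bfx$, and $[r]_+=\max\{r,0\}$. The projection onto a closed convex set $\calB$ is $\proj_\calB$. The indices $i,j,k,l$ range over $\calV$, and $\sum_{t,i}$ stands for $\sum_{t=1}^T\sum_{i=1}^N$. Statements and constants quoted from \cite{YPS} are those of its December 2019 arXiv version.

\section{Full-Information Feedback}

We work under the four assumptions of \cite[Theorem~1]{YPS}.

\begin{assumption}\label{as:ball}
The set $\calX$ lies in the ball $\calB=\{\bfx\in\reals^d\mid\|\bfx\|\le R\}$, where $R>0$.
\end{assumption}
\begin{assumption}\label{as:grad}
All $\ell_{i,t}$ and $c_s$ are convex, and their gradients have norm at most $G$ on $\calB$. In particular, they are $G$-Lipschitz on $\calB$.
\end{assumption}
\begin{assumption}\label{as:conn}
For some integer $B\ge1$ and every integer $m\ge0$, the edges in $\calE_{mB+1}\cup\cdots\cup\calE_{(m+1)B}$ form a strongly connected graph on $\calV$.
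\end{assumption}
\begin{assumption}\label{as:weights}
For every $t\ge1$, the weight matrix $\bfA(t)=(A_{ij}(t))$ is doubly stochastic. For a fixed $\zeta>0$, we have $A_{ij}(t)\ge\zeta$ if $i=j$ or $(j,i)\in\calE_t$, and $A_{ij}(t)=0$ otherwise.
\end{assumption}

Algorithm~\ref{alg} is the method of \cite{YPS}, with the dual update written in closed form. The subgradient $\partial[c_s(\bfx)]_+$ is $\nabla c_s(\bfx)$ if $c_s(\bfx)>0$, and $\mathbf 0$ otherwise.

\begin{algorithm}
\caption{{\sf DOCO-LTC} \cite{YPS}}
\label{alg}
\begin{algorithmic}[1]
\STATE Every unit $i$ starts from $\bfx_i(1)=\mathbf 0\in\reals^d$ and $\bm\lambda_i(1)=\mathbf 0\in\reals^p$
\FOR{$t=1$ to $T$, at all units $i$ in parallel}
\STATE $\bfg_i(t)=\nabla\ell_{i,t}(\bfx_i(t))+\sum_{s=1}^p[\bm\lambda_i(t)]_s\,\partial[c_s(\bfx_i(t))]_+$
\STATE $\bfy_i(t)=\bfx_i(t)-\beta_t\bfg_i(t)$
\STATE $\bfx_i(t+1)=\proj_\calB\big(\sum_jA_{ij}(t)\bfy_j(t)\big)$
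\STATE $[\bm\lambda_i(t+1)]_s=[c_s(\bfx_i(t+1))]_+/\eta_t$ for $s=1,\ldots,p$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Convex losses]\label{thm:main}
Let Assumptions \ref{as:ball}--\ref{as:weights} hold, and let $c\in(0,1)$, $a>1$ and $T\ge1$. If DOCO-LTC is run with $\eta_t=\frac1{T^c}$ and $\beta_t=\frac1{apG^2T^c}$, then
$$
\sreg(T)\le\tilde C\,T^{\max\{c,1-c\}}\quad\hbox{and}\quad\cacv(T)\le\bar C\,T^{1-c/2},
$$
where, with $K=2N^2B/\zeta$,
\begin{align*}
\tilde C&=\frac12apNG^2R^2+\frac{N(1+K)}{ap}+\frac{NK^2}{4a(a-1)p},\\
\bar C&=\sqrt{\frac{N^2}{a-1}\Big(1+2apGR+\frac12a^2p^2G^2R^2\Big)} .
\end{align*}
If both $\mathbf 0\notin\calX$ and $T^{1-c}<3/2$, then $\bar C$ is to be replaced by $\sqrt{3/2}\,\bar C$.
\end{theorem}

{\bf The network constant.} The constants in \cite[Theorem~1]{YPS} are the same, except that $K$ is replaced by
$$
\hat C=2N\Big(\frac{3N}{\psi^{2+1/B}(1-\psi^{1/B})}+4\Big),\qquad\psi=1-\frac\zeta{4N^2}.
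$$
(There $\psi$ is misprinted with an exponent $-2$, which would make $1-\psi^{1/B}$ negative. The value above is the one that the proof in \cite{YPS} produces.) Since
$$
1-\psi=(1-\psi^{1/B})\sum_{m=0}^{B-1}\psi^{m/B}\ge B\,\psi^{2+1/B}(1-\psi^{1/B}),
$$
we have $\hat C\ge24N^4B/\zeta=12N^2K$. Theorem~\ref{thm:main} therefore implies the original regret bound, and lowers the last term of $\tilde C$ from order $N^9B^2/\zeta^2$ to $N^5B^2/\zeta^2$.

{\bf The first time-step.} The last sentence of Theorem~\ref{thm:main} is absent from \cite{YPS}. The proof there applies the formula for the dual update to $\bm\lambda_i(1)=\mathbf 0$ as well, which presumes $\mathbf 0\in\calX$. Some exception of this kind is necessary. Take $N=d=p=1$, $a=2$, $T=3$, zero losses, and $c_1(x)=r-x+[x-r]_+^2$ with $r>0$. Then $\calX=[r,r+1]$, and the assumptions hold with $R=r+1$ and $G=1$. The decisions are $0,0,r/2$, so $\cacv(3)=5r/2$. As $r\to\infty$ and $c\to1$, the ratio of $\cacv(3)$ to $\bar C\,3^{1-c/2}$ tends to $5/(2\sqrt6)>1$.

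\medskip
The same proof gives \cite[Theorem~2]{YPS}, again with $K$ in place of $\hat C$.

\begin{assumption}\label{as:sc}
For some $\sigma>0$, every $\ell_{i,t}$ is $\sigma$-strongly convex on $\calB$.
\end{assumption}

\begin{theorem}[Strongly convex losses]\label{thm:sc}
Let Assumptions \ref{as:ball}--\ref{as:sc} hold, and let $T\ge3$. If DOCO-LTC is run with $\eta_t=\frac{2pG^2}{\sigma t}$ and $\beta_t=\frac1{\sigma t}$, then
\begin{align*}
\sreg(T)&\le\frac{NG^2}{2\sigma}(4+4K+K^2)\log T,\\
\cacv(T)&\le\frac{4pNG^{3/2}}{\sqrt\sigma}\Big(\sqrt R+\sqrt{G/\sigma}\Big)\sqrt{T\log T}.
\end{align*}
\end{theorem}

\section{Conclusions}

The regret of DOCO-LTC depends on the disagreement between units only through its sum over time. That sum can be bounded directly by telescoping the sum of pairwise distances, without first proving a rate of convergence to consensus. This makes the proof of the main theorem of \cite{YPS} elementary and self-contained, and it improves the dependence on the size of the network.

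\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Key lemmas}

Write $\eta$ and $\beta$ for the constant parameters, so that $\eta=apG^2\beta$. Put $\Lambda_i(t)=\sum_s[\bm\lambda_i(t)]_s$. The multipliers are nonnegative and all decisions lie in $\calB$, so
\begin{equation}\label{eq:g}
\|\bfg_i(t)\|\le G(1+\Lambda_i(t)).
\end{equation}
The projection is non-expansive and the rows of $\bfA(t)$ sum to one, so
\begin{equation}\label{eq:P}
\|\bfx_i(t+1)-\proj_\calB(\bfz)\|\le\sum_jA_{ij}(t)\,\|\bfy_j(t)-\bfz\|\qquad\hbox{for all }\bfz\in\reals^d.
\end{equation}
When $t$ is fixed, we drop the argument $(t)$ and write $\bfx_i^+$ for $\bfx_i(t+1)$.

\begin{lemma}[Local losses]\label{lem:basic}
In the setting of Theorem \ref{thm:main},
$$
\sum_{t,i}\big[\ell_{i,t}(\bfx_i(t))-\ell_{i,t}(\bfx^\star)\big]\le\frac{NR^2}{2\beta}+\beta G^2\sum_{t,i}\big[1-(a-1)\Lambda_i(t)^2\big].
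$$
\end{lemma}

\noindent{\em Proof.} Let $\Phi_t=\sum_i\|\bfx_i(t)-\bfx^\star\|^2$. Square (\ref{eq:P}) with $\bfz=\bfx^\star$, apply Jensen's inequality, and sum over $i$. As the columns of $\bfA$ sum to one, this gives $\Phi_{t+1}\le\sum_i\|\bfy_i-\bfx^\star\|^2$. Expanding the squares and using (\ref{eq:g}), we get
\begin{equation}\label{eq:descent}
\Phi_{t+1}\le\Phi_t-2\beta\sum_i\bfg_i^\ts(\bfx_i-\bfx^\star)+2\beta^2G^2\sum_i(1+\Lambda_i^2).
\end{equation}
The vector $\bfg_i$ is a subgradient at $\bfx_i$ of the convex function $\ell_{i,t}+\sum_s[\bm\lambda_i]_s[c_s]_+$. The sum over $s$ vanishes at $\bfx^\star$. At $\bfx_i$ it equals $\eta\|\bm\lambda_i\|^2$, by the dual update if $t\ge2$ and because $\bm\lambda_i=\mathbf 0$ if $t=1$. Since $\eta\|\bm\lambda_i\|^2\ge\eta\Lambda_i^2/p=a\beta G^2\Lambda_i^2$,
\begin{equation}\label{eq:convex}
\bfg_i^\ts(\bfx_i-\bfx^\star)\ge\ell_{i,t}(\bfx_i)-\ell_{i,t}(\bfx^\star)+a\beta G^2\Lambda_i^2 .
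\end{equation}
Insert (\ref{eq:convex}) into (\ref{eq:descent}), divide by $2\beta$, sum over $t$, and use $\Phi_1\le NR^2$.
\hfill$\square$

\begin{lemma}[Disagreement]\label{lem:dis}
Let Assumptions \ref{as:conn} and \ref{as:weights} hold. Let $\bfx_1(1)=\cdots=\bfx_N(1)\in\calB$ and $\bfx_i(t+1)=\proj_\calB\big(\sum_jA_{ij}(t)\bfy_j(t)\big)$, where the $\bfy_j(t)\in\reals^d$ are arbitrary. Put $u_i(t)=\|\bfy_i(t)-\bfx_i(t)\|$. Then, for every $T\ge1$,
$$
\sum_{t=1}^T\max_{i,k}\|\bfx_i(t)-\bfx_k(t)\|\le\frac{2NB}{\zeta}\sum_{t,i}u_i(t).
$$
\end{lemma}

\noindent{\em Proof.} By continuing the recursion with $\bfy_i(t)=\bfx_i(t)$ for $t>T$, we may assume that $B$ divides $T$. Define
$$
M_t=\sum_{i,k}\|\bfx_i(t)-\bfx_k(t)\|,\qquad
L_t=\sum_{i,l}A_{il}(t)\,\|\bfx_i(t+1)-\bfx_l(t)\|.
$$
Fix $t$. The number $D_{jl}=\|\bfx_j-\bfx_l\|+u_j+u_l$ bounds both $\|\bfy_j-\bfy_l\|$ and $\|\bfy_j-\bfx_l\|$. Hence (\ref{eq:P}), applied with $\bfz=\sum_lA_{kl}\bfy_l$ and with $\bfz=\bfx_l\in\calB$ respectively, gives
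$$
\|\bfx_i^+-\bfx_k^+\|\le\sum_{j,l}A_{ij}A_{kl}D_{jl},\qquad
\sum_lA_{il}\|\bfx_i^+-\bfx_l\|\le\sum_{j,l}A_{ij}A_{il}D_{jl}.
$$
Sum the first inequality over all pairs $(i,k)$ with $i\ne k$, and the second over all $i$. On the right, the second supplies exactly the missing terms $k=i$. As the columns of $\bfA$ sum to one,
$$
M_{t+1}+L_t\le\sum_{i,k}\sum_{j,l}A_{ij}A_{kl}D_{jl}=\sum_{j,l}D_{jl}=M_t+2N\sum_ju_j .
$$
Since $M_1=0$, telescoping yields
\begin{equation}\label{eq:length}
\sum_{t=1}^TL_t\le2N\sum_{t,i}u_i(t).
\end{equation}

Now fix a block $I=\{mB+1,\ldots,(m+1)B\}$. Whenever $t\in I$ and $A_{il}(t)>0$, join the vertices $(l,t)$ and $(i,t+1)$ by an undirected edge of length $\|\bfx_i(t+1)-\bfx_l(t)\|$. The resulting graph is connected: the diagonal entries join all copies of each unit, and Assumption~\ref{as:conn} joins the units to one another. Its total length is at most $\zeta^{-1}\sum_{\tau\in I}L_\tau$, because positive weights are at least $\zeta$. The triangle inequality along a simple path from $(i,t)$ to $(k,t)$ therefore gives
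$$
\max_{i,k}\|\bfx_i(t)-\bfx_k(t)\|\le\frac1\zeta\sum_{\tau\in I}L_\tau\qquad\hbox{for every }t\in I.
$$
Sum over the $B$ times in $I$, then over the blocks, and apply (\ref{eq:length}).
\hfill$\square$

\begin{remark}
Lemma \ref{lem:dis} holds for any closed convex set in place of $\calB$, and it holds pathwise when the steps are random. It thus also gives the disagreement estimate used for bandit feedback in \cite[Theorems 3 and 4]{YPS}, with $K$ in place of $\hat C$. We do not reprove those two theorems.
\end{remark}

\subsection{Proof of the theorem}

{\bf Regret.} Fix a unit $k$. We have $u_i(t)\le\beta G(1+\Lambda_i(t))$ by (\ref{eq:g}). The losses are $G$-Lipschitz, so Lemma~\ref{lem:dis} gives
\begin{equation}\label{eq:switch}
\sum_{t,i}\big[\ell_{i,t}(\bfx_k(t))-\ell_{i,t}(\bfx_i(t))\big]\le NG\,\frac{2NB}\zeta\sum_{t,i}u_i(t)\le KG^2\sum_{t,i}\beta\,(1+\Lambda_i(t)).
\end{equation}
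Add Lemma~\ref{lem:basic}, and use $K\Lambda-(a-1)\Lambda^2\le\frac{K^2}{4(a-1)}$ in each term:
$$
\regret(k,T)\le\frac{NR^2}{2\beta}+\beta G^2NT\Big(1+K+\frac{K^2}{4(a-1)}\Big).
$$
Since $\beta=1/(apG^2T^c)$, this is at most $\tilde C\,T^{\max\{c,1-c\}}$.

\medskip\noindent
{\bf Constraint violation.} Let $v_i(t)=\sum_s[c_s(\bfx_i(t))]_+$, so that $v_i(t)=\eta\Lambda_i(t)$ for $t\ge2$. The left-hand side of Lemma~\ref{lem:basic} is at least $-2NGRT$. Rearranging and multiplying by $ap\eta$, we obtain
$$
(a-1)\sum_{t=2}^T\sum_iv_i(t)^2\le N\Big(T\eta^2+2apGR\,T\eta+\frac12a^2p^2G^2R^2\Big).
$$
If $\mathbf 0\in\calX$, then $v_i(1)=0$, and we put $\theta=1$. Otherwise we put $\theta=3/2$; here $c_s(\mathbf 0)\le c_s(\bfx^\star)+GR\le GR$ and $a-1\le a^2/4$ give $(a-1)v_i(1)^2\le\frac14a^2p^2G^2R^2$. In both cases, the Cauchy--Schwarz inequality yields
\begin{align*}
\cacv(T)^2\le NT\sum_{t,i}v_i(t)^2
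&\le\frac{N^2T}{a-1}\Big(T^{1-2c}+2apGR\,T^{1-c}+\frac\theta2a^2p^2G^2R^2\Big)\\
&\le\bar C^2\,T\max\{T^{1-c},\theta\}.
\end{align*}
The maximum equals $T^{1-c}$ if $\mathbf 0\in\calX$ or $T^{1-c}\ge3/2$, and it never exceeds $\frac32T^{1-c}$. This proves Theorem~\ref{thm:main}.
\hfill$\square$

\section{Proof of Theorem \ref{thm:sc}}

Keep the notation of Appendix~\ref{app:main}. Now $\eta_t=2pG^2\beta_t$. Put $\beta_0=\beta_1$ and $H=\sum_{t=1}^T\beta_t$, so that $H\le(2/\sigma)\log T$ for $T\ge3$. Inequalities (\ref{eq:descent}) and (\ref{eq:switch}) hold with $\beta_t$ in place of $\beta$. By strong convexity, and because $\bm\lambda_i(t)$ is computed with $\eta_{t-1}$, inequality (\ref{eq:convex}) becomes
$$
\bfg_i^\ts(\bfx_i-\bfx^\star)\ge\ell_{i,t}(\bfx_i)-\ell_{i,t}(\bfx^\star)+\frac\sigma2\|\bfx_i-\bfx^\star\|^2+2\beta_{t-1}G^2\Lambda_i^2 .
$$
Insert this into (\ref{eq:descent}), divide by $2\beta_t$, and sum over $t$. The terms $\frac\sigma2[(t-1)\Phi_t-t\Phi_{t+1}]$ telescope to a nonpositive number. As $\beta_t\le\beta_{t-1}$, we are left with
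\begin{equation}\label{eq:sc}
\sum_{t,i}\big[\ell_{i,t}(\bfx_i(t))-\ell_{i,t}(\bfx^\star)\big]\le NG^2H-G^2\sum_{t,i}\beta_{t-1}\Lambda_i(t)^2 .
\end{equation}
Adding (\ref{eq:switch}) and using $K\beta_t\Lambda-\beta_{t-1}\Lambda^2\le\beta_tK^2/4$ gives $\regret(k,T)\le NG^2H(1+K+K^2/4)$, which implies the regret bound.

The left-hand side of (\ref{eq:sc}) is at least $-2NGRT$, so $\sum_{t,i}\beta_{t-1}\Lambda_i(t)^2\le N(H+2RT/G)$. For $t\ge2$ we have $v_i(t)=2pG^2\beta_{t-1}\Lambda_i(t)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{t=2}^T\sum_iv_i(t)&\le2pNG^2\sqrt{H(H+2RT/G)}\\
&\le\frac{4pNG^2}\sigma\log T+\frac{4pNG^{3/2}\sqrt R}{\sqrt\sigma}\sqrt{T\log T}.
\end{align*}
The gradients of a loss at two antipodal points on the boundary of $\calB$ differ in norm by at least $2\sigma R$ and at most $2G$. Hence $R\le G/\sigma$, and $\sum_iv_i(1)\le pNGR\le pNG^2/\sigma$. The bound on $\cacv(T)$ follows, because $\log T+\frac14\le\sqrt2\log T\le\sqrt{T\log T}$ for $T\ge3$.
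\hfill$\square$

\end{appendices}

\begin{thebibliography}{99}

\bibitem{Zinkevich}
M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in {\em Proc. ICML}, pp.~928--935, 2003.

\bibitem{MJY}
M.~Mahdavi, R.~Jin, and T.~Yang, ``Trading regret for efficiency: online convex optimization with long term constraints,'' {\em Journal of Machine Learning Research}, vol.~13, pp.~2503--2528, 2012.

\bibitem{YPS}
D.~Yuan, A.~Proutiere, and G.~Shi, ``Distributed online optimization with long-term constraints,'' arXiv:1912.09705, 2019. Journal version: {\em IEEE Transactions on Automatic Control}, vol.~67, pp.~1089--1104, 2022.

\bibitem{JHA}
R.~Jenatton, J.~C. Huang, and C.~Archambeau, ``Adaptive algorithms for online convex optimization with long-term constraints,'' in {\em Proc. ICML}, pp.~402--411, 2016.

\bibitem{YL}
J.~Yuan and A.~Lamperski, ``Online convex optimization for cumulative constraints,'' in {\em Advances in Neural Information Processing Systems}, 2018. arXiv:1802.06472.

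\bibitem{Yi}
X.~Yi, X.~Li, T.~Yang, L.~Xie, T.~Chai, and K.~H. Johansson, ``Regret and cumulative constraint violation analysis for distributed online constrained convex optimization,'' arXiv:2105.00321, 2021.

\bibitem{NOOT1}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``Distributed subgradient methods and quantization effects,'' in {\em Proc. 47th IEEE Conference on Decision and Control}, pp.~4177--4184, 2008.

\bibitem{NOOT2}
A.~Nedi\'c, A.~Olshevsky, A.~Ozdaglar, and J.~N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' arXiv:0711.4179, 2007.

\bibitem{Mono}
D.~Yuan, A.~Proutiere, and G.~Shi, ``Multi-agent online optimization,'' {\em Foundations and Trends in Optimization}, doi:10.1561/2400000037. arXiv:2612.43892.

\bibitem{BRRY}
M.~Braverman, A.~Rao, R.~Raz, and A.~Yehudayoff, ``Pseudorandom generators for regular branching programs,'' {\em SIAM Journal on Computing}, vol.~43, pp.~973--986, 2014.

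\bibitem{CW}
K.~Cheng and R.~Wu, ``SC derandomization for regular ROBPs and models beyond BPL,'' arXiv:2609.23603, 2026.

\bibitem{DFGN}
M.~Dinitz, J.~T. Fineman, S.~Gilbert, and C.~Newport, ``Load balancing with bounded convergence in dynamic networks,'' in {\em Proc. IEEE INFOCOM}, 2017.

\bibitem{GMPS}
S.~Gilbert, U.~Meir, A.~Paz, and G.~Schwartzman, ``On the complexity of load balancing in dynamic networks,'' in {\em Proc. SPAA}, 2021. arXiv:2105.13194.

\bibitem{Chazelle}
B.~Chazelle, ``The total $s$-energy of a multiagent system,'' {\em SIAM Journal on Control and Optimization}, vol.~49, pp.~1680--1706, 2011.

\end{thebibliography}

\end{document}
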